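\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EP}{\mathrm{E}_P}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\PP}{\Pr\nolimits_P}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}
\title{The Cost of Misspecification in Nonparametric IV:\\ Lower Bounds for All Equivariant IV Estimands\\ and Rate-Optimal Inference}
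\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In smooth GMM problems with finitely many moments, misspecification changes the standard error but not the rate of convergence. We show that it changes the rate in over-identified nonparametric instrumental variables (NPIV) models, and that reweighting the moments does not help. We consider any known nonzero linear functional, and a class of distributions that satisfy the usual smoothness and link conditions and violate the conditional moment restriction by at most $\delta$. The pseudo-true value may be \emph{any} estimand that is equivariant and depends on the outcome only through its conditional mean given the instruments. For every $\delta>0$, every such estimand and every estimator, there is a fixed distribution in the class at which the estimator is not $\sqrt N$-consistent, however smooth the structural function and the functional are. Suppose further that the ill-posedness has polynomial order $a>1/2$, the smoothness is $s>1$, and the first stage is sufficiently smooth. For functionals that are $\sqrt N$-estimable under correct specification, the best minimax rate over all these estimands is then $\max\{N^{-1/2},(\delta^2/N)^{(s+a)/(2s+4a)}\}$. Sieve two-stage least squares attains this rate without knowledge of $\delta$, and a misspecification-robust score gives uniformly valid confidence intervals of that length. The minimax lower bound also covers efficient weighting.
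\medskip

\noindent\textbf{Keywords:} nonparametric instrumental variables, misspecification, pseudo-true value, minimax rate, Neyman orthogonal scores, sieve GMM.

\noindent\textbf{JEL Classification:} C13, C14, C26, C36.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an over-identified model is wrong, an estimator converges to a pseudo-true value that depends on how the moments are weighted. The usual advice is to choose this estimand deliberately and to report standard errors that do not rely on the model \citep{act2025}. For smooth problems with finitely many moments, following the advice costs nothing in the rate of convergence \citep{hallinoue2003,hansenlee2021}. \citet{kang2026} shows that this remains so with machine learning first steps. He adds two terms to the orthogonal score of \citet{ccddhnr2018}, one for the estimated Jacobian and one for the estimated weighting matrix, and obtains uniformly valid $\sqrt N$ inference on the GMM estimand.

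In that theory the unknown functions are objects such as conditional expectations, which are defined without reference to the model. In many applications the unknown function is itself the solution of over-identifying restrictions. The leading case is the nonparametric instrumental variables (NPIV) model $\EP[Y-h_0(X)\mid Z]=0$ of \citet{neweypowell2003}, with a scalar target $\ell(h_0)$ such as a weighted average derivative. If the restriction holds, smooth enough functionals can be estimated at rate $\sqrt N$. This paper asks whether some choice of pseudo-true value preserves that rate, under the same regularity conditions, when the restriction may fail.

The answer is no for a broad class of choices. We call a pseudo-true value an \emph{equivariant IV estimand} if it has two properties. Adding $g(X)$ to the outcome moves it by $\ell(g)$, and adding a disturbance with mean zero given $Z$ does not move it. Minimum distance in any norm has these properties, and we impose no continuity or other regularity. Let $\cP(\delta)$ be a class of distributions that satisfy the usual smoothness and link conditions and violate the restriction by at most $\delta$ in $L^2$. Theorem~\ref{thm:lower} shows that, for every $\delta>0$, every known nonzero linear functional, every equivariant IV estimand and every estimator, $\sqrt N$-consistency fails at some fixed $P\in\cP(\delta)$. Thus even pointwise $\sqrt N$-consistency on the class is impossible. The structural function and the functional may be arbitrarily smooth.

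We then determine what can be achieved. Suppose that the ill-posedness has polynomial order $a>1/2$, the structural function has smoothness $s>1$, and the first stage is sufficiently smooth. For a functional that is $\sqrt N$-estimable under correct specification, the minimax rate, optimized over both the estimand and the estimator, is
\begin{equation}\label{eq:introrate}
\max\Big\{N^{-1/2},\ \big(\delta^2/N\big)^{\frac{s+a}{2s+4a}}\Big\}.
\end{equation}
The parametric rate therefore survives if and only if $\delta=O(N^{-a/(2s+2a)})$. We give the corresponding rate for irregular functionals such as point evaluation.

The rate is attained for the least squares pseudo-true value by sieve two-stage least squares (2SLS), with the sieve dimension chosen from the over-identification statistic. The worse the fit, the fewer terms should be used. The score of \citet{kang2026}, together with an explicit bias bound, gives a confidence interval that is valid uniformly over $\cP(1)$. Its length has the order \eqref{eq:introrate} at the true, unknown $\delta$ (Theorem~\ref{thm:adapt}). In contrast, the worst-case coverage of the conventional sieve interval tends to zero.

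The lower bound has three ingredients. First, a misspecified least squares problem is very sensitive to the direction of a weak first stage. This is the squared condition number of least squares perturbation theory \citep{golubwilkinson1966,wedin1973}, and it appears as the Jacobian term of the robust score. Second, an ill-posed problem has arbitrarily weak first stages, and the link condition allows their errors to pass into any functional. Third, a different estimand can cancel this sensitivity over a range of first-stage directions, but not around a full circle of them. The last step is what makes the bound hold for all equivariant IV estimands at once.

Two lines of work are closest. The first studies correctly specified NPIV models. \citet{hallhorowitz2005}, \citet{chenreiss2011} and \citet{chenchristensen2018} obtain minimax rates for the structural function. \citet{breunigjohannes2016} do so for linear functionals, and our rates at $\delta=0$ are of the form known from their work. \citet{severinitripathi2012} give a necessary condition for $\sqrt N$ estimation, \citet{chenpouzo2015} develop sieve Wald inference, and \citet{chensantos2018} characterize over-identification. \citet{grahamrotnitzky2026} study what discontinuity of such functionals implies for inference.

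The second line allows the conditional moment restriction to fail. \citet{aichen2007} establish $\sqrt N$ asymptotic normality for pseudo-true parameters in sieve minimum distance, and \citet{shen2026} develop debiased inference for inverse problems that have no solution. These papers give sufficient conditions for a given estimand. Our results show that no such conditions can hold throughout the standard class, for any equivariant IV estimand, and they identify the rate that replaces $\sqrt N$. Remark~\ref{rem:source} relates this to the strong identification condition of \citet{bennett2023}.

Section~\ref{sec:setup} defines the class of distributions and the estimands. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:upper} the estimator and confidence interval. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app:proofs}, except for the extension to efficient weighting, which is in Appendix~\ref{app:efficient}.

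Our notation is as follows. The data are $N$ independent copies of $W=(Y,X,Z)$ with law $P$, and $\EN$ is the sample average. We write $\|\cdot\|_P$ and $\|\cdot\|_N$ for the population and sample $L^2$ norms, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $P$, $\delta$ or the sieve dimensions, and $x\asymp y$ means $cy\le x\le Cy$. Estimators may be randomized.

\section{Pseudo-true values in the NPIV model}\label{sec:setup}

\subsection{The possibly misspecified model}

Let $\mu$ and $\nu$ be probability measures on the sample spaces of $X$ and $Z$. Let $(e_j)_{j\ge1}$ and $(b_k)_{k\ge1}$ be orthonormal bases of $L^2(\mu)$ and $L^2(\nu)$ with $e_1=b_1=1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and put $\cH_J:=\operatorname{span}(e_1,\dots,e_J)$ and $\cB_K:=\operatorname{span}(b_1,\dots,b_K)$. Ill-posedness is measured by a sequence $1=\lambda_1\ge\lambda_2\ge\dots>0$ and smoothness by a sequence $1=\gamma_1\le\gamma_2\le\cdots$, through the norms
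\[
\|g\|_\lambda^2:=\sum_j\lambda_j^2\langle g,e_j\rangle^2,\qquad
\|g\|_\gamma^2:=\sum_j\gamma_j^2\langle g,e_j\rangle^2 .
\]
The functional of interest is $\ell(g)=\sum_j\ell_j\langle g,e_j\rangle$, with known coefficients $\ell_j$.

\begin{assumption}[Bases, sequences and functional]\label{ass:basic}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item All $|e_j|$ and $|b_k|$ are bounded by a constant $C_0$.
\item $\sum_j\gamma_j^{-2}<\infty$ and $\sum_j\lambda_j^2<\infty$. For some signs $\varsigma_j\in\{-1,1\}$, the function $k_0(x,z):=\sum_{j\ge2}\varsigma_j\lambda_je_j(x)b_{2j-1}(z)$ is essentially bounded.
\item $0<\sum_j\ell_j^2/\gamma_j^2<\infty$.
\end{enumerate}
\end{assumption}

The condition on $k_0$ serves to construct bounded densities with the given degree of ill-posedness. It holds for any bounded bases if $\sum_j\lambda_j<\infty$, which includes exponential decay. It also holds for the cosine bases on $[0,1]$ with $\lambda_j=j^{-a}$ and any $a>1/2$. To see this, use summation by parts with the Rudin--Shapiro signs, for which $\sup_t|\sum_{j\le n}\varsigma_je^{\mathrm ijt}|=O(\sqrt n)$ \citep{rudin1959}. Part (c) says that $\ell$ is nonzero and finite on the smoothness class.

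Given $P$, let $Tg(z):=\EP[g(X)\mid Z=z]$ and $r_0(z):=\EP[Y\mid Z=z]$, and let $\Pi_K$ be the $L^2(P)$ projection onto $\cB_K$. Fix constants $M\ge2$, $p\ge1$ and $\beta>0$.

\begin{definition}[The class $\cP(\delta)$]\label{def:class}
For $\delta\in[0,1]$, $\cP(\delta)$ is the set of laws $P$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item $(X,Z)$ has a density with respect to $\mu\times\nu$ with values in $[1/M,M]$. Moreover $\EP[Y^4\mid X,Z]\le M$ and $\Var_P(Y\mid X,Z)\ge1/M$.
\item $M^{-1}\|g\|_\lambda\le\|Tg\|_P\le M\|g\|_\lambda$ for all $g\in L^2(\mu)$.
\item $r_0=Th_0+m_0$, where $\|h_0\|_\gamma\le M$, $\|m_0\|_P\le\delta$, and $m_0$ is orthogonal in $L^2(P)$ to the range of $T$.
\item $\|(I-\Pi_K)Tg\|_P\le(MJ^p/K)^\beta\,\|Tg\|_P$ for all $J,K\ge1$ and $g\in\cH_J$.
\end{enumerate}
\end{definition}

Part (b) is the two-sided link condition of \citet{chenreiss2011}. It makes $T$ injective, so $h_0$ in part (c) is the unique minimizer of $\|r_0-Th\|_P$. The function $m_0$ is the population moment at $h_0$, and the model is correctly specified when $m_0=0$. We call $\theta_0:=\ell(h_0)$ the \emph{least squares estimand}. Part (d) says that the first stage is smooth in $z$, and a larger $\beta$ means more smoothness. It is needed only for the upper bounds. The lower bounds hold for every $p$ and $\beta$.

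\subsection{Equivariant IV estimands}

Least squares is only one way to define the target. For $g\in\bigcup_J\cH_J$, let $P^g$ be the law of $(Y+g(X),X,Z)$ when $W$ has law $P$.

\begin{definition}[Equivariant IV estimand]\label{def:estimand}
A map $\vartheta:\cP(\delta)\to\R$ is an \emph{equivariant IV estimand} of $\ell$ if:
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item $\vartheta(P^g)=\vartheta(P)+\ell(g)$ whenever $g\in\bigcup_J\cH_J$ and $P,P^g\in\cP(\delta)$;
\item $\vartheta(P)=\vartheta(P')$ whenever $P,P'\in\cP(\delta)$ have the same law of $(X,Z)$ and the same $r_0$.
\end{enumerate}
\end{definition}

Part (a) requires a change in the effect of $X$ that is common to all units to be passed on in full. Part (b) requires the estimand to ignore confounding that is mean independent of the instruments, which is the reason for using instruments. Measurability and continuity are not required.

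\begin{example}[Minimum distance with any weighting]\label{ex:md}
Let $Q$ be any criterion on functions of $Z$, possibly depending on the law of $(X,Z)$. It may be a weighted $L^2$ norm, a kernel norm, an $L^1$ norm or a supremum norm. Let $\vartheta(P)$ be the value of $\ell$ at the minimizer of $h\mapsto Q(r_0-Th)$ over $L^2(\mu)$. Both requirements hold wherever this value is uniquely defined. They continue to hold if the rule is completed by $\vartheta(P):=\theta_0$ elsewhere.
\end{example}

\begin{remark}[What the definition excludes]\label{rem:scope}
An estimand defined with a fixed penalty on $h$ violates (a). One that is pulled towards the regression of $Y$ on $X$ violates (b). Efficient weights also violate (b), and they are treated in Proposition~\ref{prop:efficient}.

Continuous updating over $L^2(\mu)$ defines no estimand at a misspecified $P\in\cP(1)$. Its criterion $\EP[(r_0-Th)^2/\Var_P(Y-h(X)\mid Z)]$ is positive for every $h$. Yet it tends to zero along $h=\lambda_j^{-1/2}e_j$, where $\|r_0-Th\|_P$ is bounded and the denominator is eventually at least $c/\lambda_j$.
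\end{remark}

\section{Lower bounds for all equivariant IV estimands}\label{sec:lower}

\subsection{The general bound}

Define
\begin{equation}\label{eq:rho}
\begin{gathered}
A_J^2:=\sum_{j\le J}\frac{\ell_j^2}{\lambda_j^2},\qquad
\rho_N(J,\delta):=A_J\min\Big\{\frac{\lambda_J}{\gamma_J},\ \frac1{\sqrt N}+\frac{\delta}{1+\sqrt N\lambda_J}\Big\},\\
\rho_N(\delta):=\sup_{J\ge2}\rho_N(J,\delta).
\end{gathered}
\end{equation}
Under the link condition, $\sup_JA_J<\infty$ is the condition of \citet{severinitripathi2012}. The term that involves $\delta$ is the cost of misspecification.

\begin{theorem}[No equivariant IV estimand is $\sqrt N$-estimable on $\cP(\delta)$, $\delta>0$]\label{thm:lower}
Suppose that Assumption~\ref{ass:basic} holds and $M\ge M_0$, where $M_0$ depends only on the bases and the two sequences. Let $\delta\in[0,1]$, and let $\vartheta$ be any equivariant IV estimand on $\cP(\delta)$.
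\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, the bases and the sequences, such that for every $N$ and every estimator $\widehat\theta$,
\[
\sup_{P\in\cP(\delta)}\PP\big(|\widehat\theta-\vartheta(P)|\ge c\rho_N(\delta)\big)\ge\frac{1-\eta}2 .
\]
Any interval that covers $\vartheta(P)$ with probability at least $1-\alpha$ throughout $\cP(\delta)$ has length at least $2c\rho_N(\delta)$ with probability at least $1-2\alpha-\eta$ under some $P\in\cP(\delta)$.
\item Fix $\delta>0$. Then $\sqrt N\rho_N(\delta)\to\infty$. For every sequence of estimators $\widehat\theta_N$ and every positive sequence $\epsilon_N=o(\rho_N(\delta))$, there is $P\in\cP(\delta)$, not depending on $N$, under which $\widehat\theta_N-\vartheta(P)$ is not $O_P(\epsilon_N)$. In particular, this applies to $\epsilon_N=N^{-1/2}$.
\end{enumerate}
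\end{theorem}

The sequence $\gamma_j$ may grow arbitrarily fast, and $\ell$ may be a single Fourier coefficient. Smoothness of the reduced form does not help either, because the coefficients of $r_0$ and $m_0$ decay geometrically in the distributions used in the proof.

We describe the idea informally with one regressor and two instruments. Let $w(\phi)=(\cos\phi,\sin\phi)'$. Take the first stage to be $\lambda w(\phi)$ and the reduced form to be $\lambda\theta w(\phi)+\delta w(\phi+\pi/2)$, so that $\theta$ is the 2SLS estimand. The data cannot detect a turn of the first stage through an angle of order $1/(\sqrt N\lambda)$. If the reduced form is held fixed, this turn moves $\theta$ by about $\delta/(\sqrt N\lambda^2)$.

At given $(\lambda,\delta)$, any other equivariant IV estimand has the form $\theta+F(\phi)$. The increments of $F$ around the circle sum to zero, whereas the undetectable movements of $\theta$ all have the same sign. Somewhere on the circle, the other estimand must therefore move at least as much as $\theta$.

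In the NPIV model we apply this to the coefficient on $e_J$, whose first stage has strength $\lambda_J$. The link condition allows that first stage to be correlated with the first stages of $e_1,\dots,e_{J-1}$. A fraction of order $\lambda_J$ of the error then passes to the low-order coefficients. This leaves an error of order $\delta/(\sqrt N\lambda_J)$ in the functional, and $J$ can be taken large.

\begin{proposition}[Efficient weighting]\label{prop:efficient}
Theorem~\ref{thm:lower}(i) remains true if Definition~\ref{def:estimand}(b) is required only of pairs of laws under each of which $\Var(Y-h_0(X)\mid Z)=1$ almost surely.
\end{proposition}

This covers the two-step estimand with weight $1/\Var_P(Y-h_0(X)\mid Z)$, and its iterates started from $h_0$, completed where necessary as in Example~\ref{ex:md}. These are equivariant, and they equal $\theta_0$ when the conditional variance is constant. We do not claim part (ii) for this larger class.

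\subsection{Polynomial ill-posedness}

\begin{assumption}[Polynomial sequences]\label{ass:poly}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item $\lambda_j=j^{-a}$ and $\gamma_j=j^s$, with $a>1/2$ and $s>p+(s+a)/\beta$.
\item $A_J\asymp J^\omega$ for large $J$, where $0\le\omega<s+a$.
\end{enumerate}
\end{assumption}

Part (a) implies $s>1$, and it allows any $s>p$ when the first stage is smooth enough. In part (b), $\omega=0$ corresponds to the functionals that are $\sqrt N$-estimable under correct specification. Put
\[
J_*:=N^{\frac1{2s+2a}},\qquad \delta_*:=J_*^{-a},\qquad
J(\delta):=\Big(\frac{N}{(\delta\vee\delta_*)^2}\Big)^{\frac1{2s+4a}} .
\]
Thus $J(\delta)=J_*$ for $\delta\le\delta_*$, and $J(\delta)$ decreases beyond that point.

\begin{lemma}[The rate]\label{lem:rate}
Under Assumption~\ref{ass:poly}, for large $N$ and uniformly in $\delta\in[0,1]$,
\begin{equation}\label{eq:rate}
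\rho_N(\delta)\asymp J(\delta)^{\omega-s-a}
=\max\Big\{N^{-\frac{s+a-\omega}{2s+2a}},\ \big(\delta^2/N\big)^{\frac{s+a-\omega}{2s+4a}}\Big\}.
\end{equation}
\end{lemma}

\section{Rate-optimal estimation and inference}\label{sec:upper}

\subsection{Sieve 2SLS and its robust score}

Fix $\chi$ with $p+(s+a)/\beta<\chi<s$. We use $K:=\lceil J_*^\chi\rceil$ instruments throughout, and write $e^J=(e_1,\dots,e_J)'$ and $b^K=(b_1,\dots,b_K)'$.

\begin{definition}[Sieve 2SLS with the robust score]\label{def:tsls}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item Let $\widehat G:=\EN[b^K(Z)e^J(X)']$, $\widehat\Omega:=\EN[b^K(Z)b^K(Z)']$ and $\widehat H:=\widehat G'\widehat\Omega^{-1}\widehat G$, with generalized inverses if needed. Set
\[
\widehat h:=e^{J\prime}\widehat H^{-1}\widehat G'\widehat\Omega^{-1}\EN[b^K(Z)Y],\qquad
\widehat\theta_J:=\ell(\widehat h),\qquad
\widehat v:=e^{J\prime}\widehat H^{-1}(\ell_1,\dots,\ell_J)'.
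\]
\item Let $\widehat U:=Y-\widehat h(X)$. Let $\widehat q(Z)$ and $\widehat m(Z)$ be the fitted values from the least squares regressions of $\widehat v(X)$ and $\widehat U$ on $b^K(Z)$.
\item Set $\widehat\sigma_J:=\|\widehat\psi\|_N$, where
\begin{equation}\label{eq:score}
\widehat\psi(W):=\widehat q(Z)\,\widehat U+\widehat m(Z)\big\{\widehat v(X)-\widehat q(Z)\big\}.
\end{equation}
\end{enumerate}
The population counterparts, with $\EP$ in place of $\EN$, are $h_J$, $v_J$, $U_J$, $q_J$, $m_J$, $\psi_J$ and $\sigma_J$.
\end{definition}

For fixed $J$ and $K$, \eqref{eq:score} is the influence function obtained from the score of \citet{kang2026}; see also \citet{hallinoue2003} and \citet{lee2018}. The term $\widehat q\,\widehat U$ is the conventional one, $\widehat m\widehat v$ accounts for the Jacobian, and $-\widehat m\widehat q$ accounts for the weighting matrix. The next result lets the dimensions grow. It uses the bias bound
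\[
B_J:=4M^3A_JJ^{-s-a}+M\Big(\sum_{j>J}\ell_j^2j^{-2s}\Big)^{1/2}.
\]

\begin{theorem}[The robust sieve $t$-statistic]\label{thm:clt}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:poly} hold. Let $P=P_N\in\cP(1)$ and $J=J_N\to\infty$ satisfy $J\le J_*\log N$ and
\begin{equation}\label{eq:side}
\|\Pi_Km_0\|_P\,J^{2a+1}=o(\sqrt N).
\end{equation}
Then, for large $N$, $|\ell(h_J)-\theta_0|\le B_J$ and
\begin{equation}\label{eq:sigma}
\sigma_J\asymp A_J+\|m_J\|_P\|v_J\|\le CA_J\big(1+\|\Pi_Km_0\|_PJ^a\big).
\end{equation}
Moreover, $\widehat\sigma_J/\sigma_J\to1$ in probability and $\sqrt N\{\widehat\theta_J-\ell(h_J)\}/\widehat\sigma_J\dto\mathcal N(0,1)$.
\end{theorem}

With finitely many moments, the conventional standard error is wrong by a bounded factor. Here the second term in \eqref{eq:sigma} can be of larger order than the first. Let $z_\alpha$ be the $1-\alpha/2$ quantile of the standard normal distribution.

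\begin{corollary}[The conventional interval]\label{cor:conv}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:poly} hold, $M\ge M_0$, and $J\to\infty$ with $J\le J_*\log N$. Then
\[
\inf_{P\in\cP(1)}\PP\big(|\widehat\theta_J-\theta_0|\le z_\alpha\|\widehat q\,\widehat U\|_N/\sqrt N\big)\longrightarrow0 .
\]
\end{corollary}

\begin{remark}[Source conditions]\label{rem:source}
If $\|m_J\|_P$ is bounded away from zero, \eqref{eq:sigma} shows that $\sigma_J$ is bounded only if $\|v_J\|$ is. This is the sieve counterpart of the strong identification condition of \citet{bennett2023}, which places the representer of $\ell$ in the range of $T^*T$, where $T^*$ is the adjoint of $T$. The condition of \citet{severinitripathi2012} involves only the range of $T^*$. If $T^*T$ were known to be diagonal in the basis $(e_j)$, fast decay of $\ell_j$ would deliver both conditions. Under the link condition it delivers only the weaker one.
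\end{remark}

\subsection{Adapting to the degree of misspecification}

Balancing $B_J$ against the bound in \eqref{eq:sigma} leads to $J\asymp J(\delta)$. We estimate the degree of misspecification by the minimized 2SLS criterion. To simplify notation, the sample in this subsection consists of two halves of size $N$ each. This does not affect the rate, since $\rho_{2N}(\delta)\asymp\rho_N(\delta)$.

\begin{definition}[Adaptive estimator and interval]\label{def:adapt}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item Apply Definition~\ref{def:tsls} to the first half with $J=\lceil J_*\rceil$. Set $\widehat\delta:=\|\widehat m\|_N\wedge1$ and $\widehat J:=\lceil J(\widehat\delta)\rceil$.
\item Apply Definition~\ref{def:tsls} to the second half with $J=\widehat J$. Set
\[
\check\theta:=\widehat\theta_{\widehat J},\qquad
\mathrm{CI}_N:=\Big[\check\theta\pm\big(z_\alpha\widehat\sigma_{\widehat J}/\sqrt N+B_{\widehat J}\big)\Big].
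\]
\end{enumerate}
\end{definition}

Widening an interval by a worst-case bias is a standard device \citep{donoho1994}. The procedure uses the constants that define the class, but not $\delta$.

\begin{theorem}[Adaptive rate-optimal inference]\label{thm:adapt}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:poly} hold, and let $\delta_P:=\|m_0\|_P$. Then $\check\theta-\theta_0=O_P(\rho_N(\delta_P))$ uniformly over $P\in\cP(1)$. Moreover, for some constant $C$,
\[
\liminf_{N\to\infty}\inf_{P\in\cP(1)}\PP(\theta_0\in\mathrm{CI}_N)\ge1-\alpha,
\qquad
\inf_{P\in\cP(1)}\PP\big(\operatorname{length}(\mathrm{CI}_N)\le C\rho_N(\delta_P)\big)\longrightarrow1 .
\]
\end{theorem}

For $M\ge M_0$, Theorems~\ref{thm:lower} and \ref{thm:adapt} show that \eqref{eq:rate} is the minimax rate for $\theta_0$ on $\cP(\delta)$, and that no equivariant IV estimand has a faster one. One procedure attains it for all $\delta$, with no logarithmic loss. In particular, some equivariant IV estimand is $\sqrt N$-estimable uniformly over $\cP(\delta_N)$ if and only if
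\[
\omega=0\qquad\text{and}\qquad\delta_N=O\big(N^{-a/(2s+2a)}\big).
\]
This threshold is of larger order than $N^{-1/2}$, so an analysis of $N^{-1/2}$-local misspecification does not reveal the loss.

\section{Weighted average derivatives and point evaluation}\label{sec:examples}

Let $X$ and $Z$ take values in $[0,1]$, use the cosine bases, and maintain Assumption~\ref{ass:poly}(a) and $M\ge M_0$.

First take $\ell(h)=\int\varphi h'=-\int\varphi'h$, where $\varphi\neq0$ is a known, infinitely differentiable weight with compact support in $(0,1)$. The coefficients $\ell_j$ decay faster than any power of $j$, so $\omega=0$. The optimal rate is $N^{-1/2}$ under correct specification and $N^{-(s+a)/(2s+4a)}$ for any fixed $\delta>0$. With $s=2$ and $a=1$, the latter is $N^{-3/8}$, and the loss begins at $\delta\asymp N^{-1/6}$. The exponent approaches $1/4$ as $a/s$ grows.

Next take $\ell(h)=h(x_0)$. Then $A_J^2\asymp J^{2a+1}$, so $\omega=a+1/2$. The optimal rate is $N^{-(s-1/2)/(2s+2a)}$ under correct specification and $N^{-(s-1/2)/(2s+4a)}$ for fixed $\delta>0$. For this functional the effect is to replace $\lambda_j$ by $\lambda_j^2$, as the squared condition number suggests. The same substitution would wrongly predict the rate $N^{-1/2}$ for the weighted average derivative, for which $\sum_j\ell_j^2/\lambda_j^4<\infty$.

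\section{Conclusion}\label{sec:conc}

In the over-identified NPIV model, the smoothness and link conditions that give $\sqrt N$ inference under correct specification do not give it under misspecification. This is so for every known nonzero linear functional and every equivariant IV estimand. To keep the parametric rate, one must restrict the class further, for instance by a source condition involving the unknown operator, or accept an estimand that is not equivariant or that responds to confounding. With polynomial ill-posedness and a smooth first stage, the least squares estimand has the best rate among equivariant IV estimands, and sieve 2SLS with the robust score attains it adaptively in $\delta$. We have not obtained matching upper bounds for severely ill-posed problems or rough first stages, and we have not studied adaptation to $a$ and $s$.

\appendix
\section{Proofs}\label{app:proofs}

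\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a compact family of distributions and show that each of its coordinates contains a pair that is hard to distinguish. Part (i) then follows from Le~Cam's two-point method \citep[Chapter~2]{tsybakov2009}. Part (ii) uses Baire's category theorem, in the tradition of \citet{lecamschwartz1960}. We use Pinsker's inequality in the form $\mathrm{TV}(P^N,P'^N)^2\le N\,\mathrm{KL}(P,P')/2$.

\paragraph{The family.}
Call a finite or infinite sequence of integers $J_1<J_2<\cdots$ \emph{sparse} if, for each $i$,
\begin{equation}\label{eq:sparse}
J_i\ge2i,\qquad\lambda_{J_i}\le2^{1-i},\qquad\sum_{i'<i}\ell_{J_{i'}}^2/\lambda_{J_{i'}}^2\le A_{J_i}^2/2 .
\end{equation}
A one-term sequence with $J_1\ge2$ is sparse. Fix a sparse sequence, and let $\cJ$ be the set of its terms. Put $\Lambda^2:=\sum_j\lambda_j^2$, $\Gamma^2:=\sum_j\gamma_j^{-2}$ and
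\[
\kappa:=\tfrac12\big\{\|k_0\|_\infty+C_0^2(6+\Lambda)\big\}^{-1}<1 .
\]
Define $T_0:L^2(\mu)\to L^2(\nu)$ by $T_0e_1=1$ and $T_0e_j=\kappa\varsigma_j\lambda_jb_{2j-1}$ for $j\ge2$. With $\|\cdot\|_\nu$ the norm of $L^2(\nu)$, we have $\kappa\|g\|_\lambda\le\|T_0g\|_\nu\le\|g\|_\lambda$.

Let $I_i:=\{j<J_i:j\notin\cJ\}$ and $S_i^2:=\sum_{j\in I_i}\ell_j^2/\lambda_j^2$, and define
\[
u_i:=\pm\frac{2^{-i}}{S_i}\sum_{j\in I_i}\frac{\ell_j}{\lambda_j^2}e_j,\qquad
d_i:=u_i+\frac{e_{J_i}}{\kappa\lambda_{J_i}}\in\cH_{J_i}.
\]
The sign is that of $\ell_{J_i}$, taken to be positive if $\ell_{J_i}=0$, and $u_i:=0$ if $S_i=0$. Then $\|u_i\|_\lambda\le2^{-i}$ and $\|d_i\|_\lambda\le2/\kappa$. By monotonicity of the sequences and \eqref{eq:sparse},
\begin{equation}\label{eq:di}
\|d_i\|_\gamma\le\frac{2\gamma_{J_i}}{\kappa\lambda_{J_i}},\qquad
|\ell(d_i)|=2^{-i}S_i+\frac{|\ell_{J_i}|}{\kappa\lambda_{J_i}}\ge2^{-i-1}A_{J_i}.
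\end{equation}
Set
\[
w_i(\phi):=b_{4i-2}\cos\phi+b_{4i}\sin\phi,\qquad\delta_i:=2^{-i}\delta,\qquad
\bar t_i:=\frac{2^{-i}\kappa\lambda_{J_i}}{4C_0\Gamma\gamma_{J_i}} .
\]
The parameter is $\tau=(\phi_i,t_i)_i$. It ranges over $\cT:=\prod_i\{(\R/2\pi\mathbb Z)\times[-\bar t_i,\bar t_i]\}$, which is compact and metrizable in the product topology. Under $P_\tau$, the pair $(X,Z)$ has density
\begin{equation}\label{eq:ftau}
f_\tau(x,z):=1+\kappa k_0(x,z)+\sum_ie_{J_i}(x)\Big[\kappa\lambda_{J_i}\{w_i(\phi_i)-T_0u_i\}-T_0e_{J_i}\Big](z),
\end{equation}
and $Y$ given $(X,Z)$ is $\mathcal N(r_\tau(Z),1)$, where
\[
r_\tau:=\sum_i\big\{t_iw_i(\phi_i)+\delta_iw_i(\phi_i+\pi/2)\big\}.
\]

\begin{lemma}\label{lem:family}
There is $M_0$, depending only on the bases and the sequences $(\lambda_j)$ and $(\gamma_j)$, such that $P_\tau\in\cP(\delta)$ for all $\tau$ when $M\ge M_0$. This remains true if the conditional mean of $Y$ given $(X,Z)$ is changed to any function that is bounded by $4C_0+1$ and has conditional mean $r_\tau$ given $Z$. The map $\tau\mapsto P_\tau$ is continuous in total variation.
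\end{lemma}

\begin{proof}
We have $|w_i(\phi)|\le2C_0$, $|T_0e_{J_i}|\le\kappa\lambda_{J_i}C_0$ and $|T_0u_i|\le2^{-i}C_0\sqrt{J_i}$. Also $\lambda_J\sqrt J\le\Lambda$ and $\sum_i\lambda_{J_i}\le2$. Hence the series in \eqref{eq:ftau} converges uniformly in $(\tau,x,z)$, and
\[
|f_\tau-1|\le\kappa\{\|k_0\|_\infty+C_0^2(6+\Lambda)\}=1/2 .
\]
The series for $r_\tau$ also converges uniformly, and $|r_\tau|\le4C_0$. This gives the continuity claim and Definition~\ref{def:class}(a), including for the modified conditional means.

Since $\int e_j\,d\mu=0$ for $j\ge2$, $Z$ has law $\nu$ and $f_\tau$ is also the conditional density of $X$. Therefore
\begin{equation}\label{eq:Ttau}
Te_j=T_0e_j\quad(j\notin\cJ),\qquad Te_{J_i}=\kappa\lambda_{J_i}\{w_i(\phi_i)-T_0u_i\},\qquad Td_i=w_i(\phi_i).
\end{equation}
For $g\in L^2(\mu)$, put $F:=\sum_{j\notin\cJ}\langle g,e_j\rangle T_0e_j$ and $y_i:=\kappa\lambda_{J_i}\langle g,e_{J_i}\rangle$. The range of $T_0$ involves only odd-numbered $b_k$, and the $w_i(\phi_i)$ are orthonormal combinations of even-numbered ones. Thus
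\[
\|Tg\|_\nu^2=\Big\|F-\sum_iy_iT_0u_i\Big\|_\nu^2+|y|^2,\qquad\Big\|\sum_iy_iT_0u_i\Big\|_\nu\le|y| .
\]
It follows that $\|Tg\|_\nu^2$ lies between $1/3$ and $3$ times $\|F\|_\nu^2+|y|^2=\|T_0g\|_\nu^2$. This gives Definition~\ref{def:class}(b) for $M\ge\sqrt3/\kappa$.

By \eqref{eq:Ttau}, $r_\tau=Th_0+m_0$ with $h_0=\sum_it_id_i$ and $m_0=\sum_i\delta_iw_i(\phi_i+\pi/2)$. The function $m_0$ is orthogonal to every $Te_j$ and has norm at most $\delta$. By \eqref{eq:di} and the inequality $\|g\|_\infty\le C_0\Gamma\|g\|_\gamma$,
\begin{equation}\label{eq:hsup}
\sum_i\bar t_i\|d_i\|_\gamma\le\frac1{2C_0\Gamma}\le\frac12,\qquad\sum_i\bar t_i\|d_i\|_\infty\le\frac12 .
\end{equation}
This gives part (c). Finally, $T\cH_J\subset\cB_{2J}$ for every $J$, because $4i\le2J_i$. The left side of part (d) is therefore zero for $K\ge2J$. For $K<2J$, the factor $(MJ^p/K)^\beta$ is at least one.
\end{proof}

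\begin{lemma}\label{lem:loop}
For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, the bases and the sequences $(\lambda_j)$ and $(\gamma_j)$, with the following property. For every equivariant IV estimand $\vartheta$, every $\tau^*\in\cT$ and all $i$ and $N$, there are $\tau,\tau'\in\cT$ that agree with $\tau^*$ outside coordinate $i$ and satisfy
\[
\mathrm{TV}(P_\tau^N,P_{\tau'}^N)\le\eta,\qquad|\vartheta(P_\tau)-\vartheta(P_{\tau'})|\ge c\,4^{-i}\rho_N(J_i,\delta).
\]
\end{lemma}

\begin{proof}
Write $P(\phi,t)$ for the law obtained by replacing coordinate $i$ of $\tau^*$ with $(\phi,t)$. Let $0\le t\le\bar t_i$ and $g=2td_i$. By \eqref{eq:Ttau}, the shifted law $P(\phi,-t)^g$ has the same law of $(X,Z)$ and the same $r_0$ as $P(\phi,t)$. It lies in $\cP(\delta)$ by Lemma~\ref{lem:family}, since $|g|\le1$ by \eqref{eq:hsup}. The two parts of Definition~\ref{def:estimand} give
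\begin{equation}\label{eq:shift}
\vartheta(P(\phi,t))-\vartheta(P(\phi,-t))=2t\,\ell(d_i)\qquad\text{for every }\phi .
\end{equation}

\emph{First pair.} Take $P(0,t)$ and $P(0,-t)$ with $t=\min\{\bar t_i,\eta/\sqrt N\}$. Their Kullback--Leibler divergence is $2t^2$, so the total variation bound holds. By \eqref{eq:shift}, the values of $\vartheta$ differ by $2t|\ell(d_i)|$.

\emph{Second pair.} Let
\[
L:=\Big\lceil4+\frac{2\pi\sqrt N\lambda_{J_i}}\eta+\frac{2\pi\delta_i}{\bar t_i}\Big\rceil,\qquad t:=\delta_i\tan(\pi/L).
\]
Since $x\le\tan x\le2x$ on $[0,\pi/4]$,
\[
c\min\Big\{\bar t_i,\frac{\delta_i}{1+\sqrt N\lambda_{J_i}}\Big\}\le t\le\bar t_i .
\]
Put $P_k^\pm:=P(2\pi k/L,\pm t)$ for $k=0,\dots,L$, so that $P_L^\pm=P_0^\pm$. By this periodicity and \eqref{eq:shift},
\[
\sum_{k=0}^{L-1}\big\{\vartheta(P_{k+1}^+)-\vartheta(P_k^-)\big\}
=\sum_{k=0}^{L-1}\big\{\vartheta(P_k^+)-\vartheta(P_k^-)\big\}=2Lt\,\ell(d_i).
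\]
Hence $|\vartheta(P_{k+1}^+)-\vartheta(P_k^-)|\ge2t|\ell(d_i)|$ for some $k$.

We now show that these two laws are close. The choice of $t$ gives
\[
\pm tw_i(\phi)+\delta_iw_i(\phi+\pi/2)=\frac{\delta_i}{\cos(\pi/L)}\,w_i\Big(\phi+\frac\pi2\mp\frac\pi L\Big).
\]
Thus $P_{k+1}^+$ and $P_k^-$ have the same $r_\tau$, and so the same conditional law of $Y$. Their densities $f$ and $f'$ of $(X,Z)$ differ by
\[
\kappa\lambda_{J_i}e_{J_i}(x)\big\{w_i(2\pi(k+1)/L)-w_i(2\pi k/L)\big\}(z),
\]
and both are at least $1/2$. Bounding the Kullback--Leibler divergence by the chi-squared divergence,
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{k+1}^+,P_k^-)\le2\iint(f-f')^2\,d\mu\,d\nu\le8\pi^2\lambda_{J_i}^2/L^2 .
\end{equation}
The total variation bound follows from the choice of $L$.

Of the two pairs, take the one with the larger $t$. Because $\max\{x\wedge y,x\wedge y'\}\ge\frac12\{x\wedge(y+y')\}$, this $t$ is at least $c\,2^{-i}$ times the minimum in \eqref{eq:rho} at $J=J_i$. Now apply \eqref{eq:di}.
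\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Assumption~\ref{ass:basic}(c) and Kronecker's lemma, $A_J\lambda_J/\gamma_J\to0$. Hence $\rho_N(\delta)$ is finite and tends to zero as $N\to\infty$. Choose $J^{(N)}\ge2$ with $\rho_N(J^{(N)},\delta)\ge\rho_N(\delta)/2$.

(i) Apply Lemma~\ref{lem:loop} to the one-term sequence $J_1=J^{(N)}$. After renaming the constant, we obtain $P,P'\in\cP(\delta)$ with $\mathrm{TV}(P^N,P'^N)\le\eta$ and $|\vartheta(P)-\vartheta(P')|\ge2c\rho_N(\delta)$. The events $\{|\widehat\theta-\vartheta(P)|<c\rho_N(\delta)\}$ and $\{|\widehat\theta-\vartheta(P')|<c\rho_N(\delta)\}$ are disjoint, so the two error probabilities sum to at least $1-\eta$. An interval with the stated coverage contains both $\vartheta(P)$ and $\vartheta(P')$ with $P$-probability at least $1-2\alpha-\eta$.

(ii) For fixed $J$, $\sqrt N\rho_N(J,\delta)\to A_J(1+\delta/\lambda_J)$. This limit is finite, and it diverges with $J$ because $\ell\neq0$, $\delta>0$ and $\lambda_J\to0$. Hence $\sqrt N\rho_N(\delta)\to\infty$ and $J^{(N)}\to\infty$.

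Choose $N_1<N_2<\cdots$ growing so fast that $\epsilon_{N_i}\le8^{-i}\rho_{N_i}(\delta)$ and that $J_i:=J^{(N_i)}$ is sparse. Only the last condition in \eqref{eq:sparse} needs comment. If $A_J\to\infty$, it holds once $J_i$ is large relative to its predecessors. Otherwise, take $J_1$ so large that $\sum_{j\ge J_1}\ell_j^2/\lambda_j^2\le A_{J_1}^2/2$.

Suppose that $\widehat\theta_N-\vartheta(P_\tau)=O_{P_\tau}(\epsilon_N)$ for every $\tau\in\cT$. Let $\cT_n$ be the set of $\tau$ for which some $y\in[-n,n]$ satisfies
\begin{equation}\label{eq:Tn}
\Pr\nolimits_{P_\tau}\big(|\widehat\theta_N-y|\le n\epsilon_N\big)\ge3/4\qquad\text{for all }N\ge n .
\end{equation}
These sets cover $\cT$. Since $\epsilon_N\to0$ and $\widehat\theta_N$ is consistent, the only possible $y$ in \eqref{eq:Tn} is $\vartheta(P_\tau)$.

Each $\cT_n$ is closed. Indeed, let $\tau_k\in\cT_n$ converge to $\tau$, and pass to a subsequence along which the corresponding $y_k$ converge to some $y$. For fixed $N\ge n$, continuity in total variation and the reverse Fatou lemma give
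\[
3/4\le\limsup_k\Pr\nolimits_{P_\tau}\big(|\widehat\theta_N-y_k|\le n\epsilon_N\big)
\le\Pr\nolimits_{P_\tau}\big(|\widehat\theta_N-y|\le n\epsilon_N\big).
\]

By Baire's theorem, some $\cT_n$ has an interior point $\tau^*$. A basic neighborhood restricts only finitely many coordinates. So, for all large $i$, $\cT_n$ contains every point that agrees with $\tau^*$ outside coordinate $i$. Lemma~\ref{lem:loop} with $N=N_i$ and $\eta=1/4$ then gives $\tau,\tau'\in\cT_n$ with
\[
|\vartheta(P_\tau)-\vartheta(P_{\tau'})|\ge c\,4^{-i}\rho_{N_i}(\delta)/2\ge c\,2^{i-1}\epsilon_{N_i}.
\]
For large $i$ we have $N_i\ge n$, and this difference exceeds $2n\epsilon_{N_i}$. The events in \eqref{eq:Tn} for $\tau$ and $\tau'$ at $N=N_i$ are then disjoint. Under $P_\tau$ they have probabilities at least $3/4$ and $3/4-1/4$, which is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rate}}

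\begin{proof}
Considering $\delta\le\delta_*$ and $\delta>\delta_*$ separately, we find
\begin{equation}\label{eq:balance}
J(\delta)^{-s-a}=N^{-1/2}\max\{1,\delta J(\delta)^a\}.
\end{equation}
For $J\ge J(\delta)$, $\rho_N(J,\delta)\le CJ^{\omega-s-a}\le CJ(\delta)^{\omega-s-a}$. For $J\le J(\delta)$, \eqref{eq:balance} gives
\[
\rho_N(J,\delta)\le CJ^\omega N^{-1/2}(1+\delta J^a)\le CJ(\delta)^{\omega-s-a}.
\]
For the reverse inequality take $J=\lceil J(\delta)\rceil$, which diverges uniformly in $\delta$. Then $\sqrt N\lambda_J\ge1$ for large $N$. By \eqref{eq:balance}, both entries of the minimum in \eqref{eq:rho} are of order $J(\delta)^{-s-a}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
Put $\zeta:=J^a/\sqrt N$, $\eta_N:=(MJ^p/K)^\beta$ and $\delta_K:=\|\Pi_Km_0\|_P$. The choice of $\chi$ and the bound $J\le J_*\log N$ give
\begin{equation}\label{eq:orders}
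K\zeta\to0,\qquad J/K\to0,\qquad\eta_NJ^{s+a}\to0,\qquad\eta_N\sqrt K\to0 .
\end{equation}
All statements below are for large $N$. Condition \eqref{eq:side} is not used before Step 5.

\emph{Step 1: normalization.}
Provided the matrices in Definition~\ref{def:tsls} are invertible, the estimator does not depend on the choice of bases for $\cH_J$ and $\cB_K$. Step 4 shows that they are invertible with probability tending to one. Let $b$ be an $L^2(P)$-orthonormal basis of $\cB_K$, written as a column vector. By Definition~\ref{def:class}(d), $\|Tg\|_P/2\le\|\Pi_KTg\|_P\le\|Tg\|_P$ on $\cH_J$. We can therefore choose a basis $e$ of $\cH_J$ such that $G:=\EP[be']$ satisfies $G'G=I$. From now on, $\widehat G$, $\widehat\Omega$ and $\widehat H$ refer to these bases.

For $g=y'e$ with $y\in\R^J$, Definition~\ref{def:class}(a)--(b) gives
\begin{equation}\label{eq:norms}
|y|/M\le\|g\|_\lambda\le2M|y|,\qquad\|g\|\le2MJ^a|y|,\qquad|e|\le CJ^{a+1/2},\qquad|b|\le C\sqrt K .
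\end{equation}
Let $l:=\ell(e)\in\R^J$. Since $A_J$ is the supremum of $\ell(g)/\|g\|_\lambda$ over $\cH_J$, we have $A_J/M\le|l|\le2MA_J$. Put $\bar m:=\EP[bU_J]$ and $V:=e(X)-G'b(Z)$. Then
\[
v_J=l'e,\quad q_J=b'Gl,\quad m_J=b'\bar m,\quad G'\bar m=0,\quad\EP[bV']=0,\quad\psi_J=q_JU_J+m_J\,l'V .
\]
In particular, $\EP\psi_J=0$.

Let $x\in\R^K$ be a unit vector and $g=y'e$. The bounds on the density give $\|(x'b)g\|_P\le C\|g\|$. Also $y'V=(g-Tg)+(I-\Pi_K)Tg$. Centering conditionally on $Z$ does not increase the norm of $(x'b)g$, and the second summand contributes at most $C\sqrt K\eta_N\|g\|$. Hence
\begin{equation}\label{eq:prod}
\|(x'b)g\|_P+\|(x'b)(y'V)\|_P\le C\|g\|\le CJ^a|y| .
\end{equation}

\emph{Step 2: bias.}
Let $h^\circ=e'y^\circ$ be the $L^2(\mu)$ projection of $h_0$ onto $\cH_J$. Then $\EP[bY]=Gy^\circ+R_1+R_2$, where $R_1:=\EP[b\,T(h_0-h^\circ)]$ and $R_2:=\EP[bm_0]$. We have $|R_1|\le M^2J^{-s-a}$ and $|R_2|=\delta_K$. For $g=y'e$ with $|y|=1$, the orthogonality of $m_0$ and $Tg$ gives
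\[
|y'G'R_2|=\big|\EP[m_0\,(I-\Pi_K)Tg]\big|\le2\eta_N\le M^2J^{-s-a}.
\]
Now $h_J-h^\circ=e'G'(R_1+R_2)$ and $\bar m=(I-GG')(R_1+R_2)$. Therefore
\begin{equation}\label{eq:mbar}
|G'(R_1+R_2)|\le2M^2J^{-s-a},\qquad\big||\bar m|-\delta_K\big|\le2M^2J^{-s-a}.
\end{equation}
The first inequality bounds $|\ell(h_J-h^\circ)|$ by the first term of $B_J$. The Cauchy--Schwarz inequality bounds $|\ell(h^\circ-h_0)|$ by the second. Moreover, $\|h_J\|_\infty\le C+CJ^{1/2-s}\le C$. Hence $\EP[U_J^4\mid X,Z]\le C$ and $|\bar m|\le C$.

\emph{Step 3: moments of the score.}
By \eqref{eq:prod}, $\sigma_J\le C(|l|+|\bar m|\|v_J\|)$. In the other direction,
\[
\sigma_J^2\ge\EP[\Var_P(\psi_J\mid X,Z)]\ge|l|^2/M .
\]
Thus $\|m_J\,l'V\|_P\le\sigma_J+\|q_JU_J\|_P\le C\sigma_J$. The conditional density of $X$ given $Z$ is at least $M^{-2}$, so
\[
\|m_J\,l'V\|_P^2\ge\EP\big[m_J^2\Var_P(v_J(X)\mid Z)\big]\ge M^{-2}|\bar m|^2\,\big\|v_J-\langle v_J,e_1\rangle\big\|^2 .
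\]
Since $|\langle v_J,e_1\rangle|\le\|v_J\|_\lambda\le2M|l|$, we obtain $|\bar m|\|v_J\|\le C\sigma_J$. With \eqref{eq:norms} and \eqref{eq:mbar}, this proves \eqref{eq:sigma}.

Next, $\EP[(q_JU_J)^4]\le CK|l|^4$, and
\[
|m_J\,l'V|\le C\sqrt K|\bar m|\big(\sqrt J\|v_J\|+\sqrt K|l|\big)\le CK\sigma_J .
\]
Hence $\EP\psi_J^4\le CK^2\sigma_J^4$. As $K^2/N\to0$, Lyapunov's theorem and Chebyshev's inequality give
\begin{equation}\label{eq:oracle}
\sqrt N\,\EN\psi_J/\sigma_J\dto\mathcal N(0,1),\qquad\|\psi_J\|_N/\sigma_J=1+o_P(1).
\end{equation}

\emph{Step 4: sampling errors.}
The remaining claims are invariant to rescaling $\ell$, so take $|l|=1$. Then $\sigma_J\ge c$. Define
\[
\widehat g:=\EN[bU_J],\qquad\Delta:=\EN[bV']=\widehat G-\widehat\Omega G,\qquad
\xi:=\widehat g-\widehat\Omega\bar m,\qquad\varepsilon:=N^{-1/2}+\zeta|\bar m| .
\]
Both $\Delta$ and $\xi$ have mean zero. With $\widehat S:=\widehat G'\widehat\Omega^{-1}\widehat g$, we have $\widehat h-h_J=e'\widehat H^{-1}\widehat S$ and the exact identities
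\begin{equation}\label{eq:identities}
\begin{aligned}
\widehat S&=G'\widehat g+\Delta'\bar m+\Delta'\widehat\Omega^{-1}\xi,\\
\widehat H-I&=G'(\widehat G-G)+\Delta'G+\Delta'\widehat\Omega^{-1}\Delta .
\end{aligned}
\end{equation}
For nonrandom unit vectors $x$ and $y$, \eqref{eq:prod} bounds the second moments of $x'\Delta y$ and $x'(\widehat G-G)y$ by $C\zeta^2$. Summing over orthonormal vectors and using Markov's inequality gives
\begin{gather*}
|\Delta|=O_P(\sqrt{JK}\zeta),\qquad|\Delta l|=O_P(\sqrt K\zeta),\qquad|\Delta'\bar m|=O_P(\sqrt J\zeta|\bar m|),\\
|G'(\widehat G-G)|+|\Delta'G|=O_P(J\zeta),\qquad|G'(\widehat G-G)l|+|\Delta'Gl|=O_P(\sqrt J\zeta).
\end{gather*}
In the same way, Step 2 and $|b|\le C\sqrt K$ give
\[
|\widehat\Omega-I|=O_P(K/\sqrt N),\qquad|\xi|=O_P(\sqrt{K/N}),\qquad|G'\widehat g|=O_P(\sqrt{J/N}).
\]
By \eqref{eq:orders} and \eqref{eq:identities}, $|\widehat\Omega-I|+|\widehat H-I|=o_P(1)$. With $\widehat l:=\widehat H^{-1}l$, it also follows that
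\begin{equation}\label{eq:Sl}
|\widehat S|=O_P(\sqrt J\varepsilon),\qquad|\widehat l-l|=|\widehat H^{-1}(\widehat H-I)l|=O_P(\sqrt J\zeta).
\end{equation}
Finally, $\widehat v=\widehat l\,'e$, $\widehat q=b'(G\widehat l+x_1)$ and $\widehat m=b'(\bar m+x_2)$, where
\[
x_1:=\widehat\Omega^{-1}\Delta\widehat l,\qquad
x_2:=\widehat\Omega^{-1}\xi-(G+\widehat\Omega^{-1}\Delta)\widehat H^{-1}\widehat S .
\]
The preceding bounds yield
\begin{equation}\label{eq:x12}
|x_1|=O_P(\sqrt K\zeta),\qquad|x_2|=O_P\big(\sqrt{K/N}+\sqrt J\zeta|\bar m|\big).
\end{equation}

\emph{Step 5: linearization.}
By \eqref{eq:side} and \eqref{eq:mbar}, $J^{a+1}\varepsilon\le CJ\zeta+\delta_KJ^{2a+1}/\sqrt N\to0$. Since $l'(G'\widehat g+\Delta'\bar m)=\EN\psi_J$, \eqref{eq:identities} gives
\[
\widehat\theta_J-\ell(h_J)=\widehat l\,'\widehat S
=\EN\psi_J+(\Delta l)'\widehat\Omega^{-1}\xi+(\widehat l-l)'\widehat S .
\]
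After multiplication by $\sqrt N$, the last two terms are $O_P(K\zeta+J^{a+1}\varepsilon)=o_P(1)$.

\emph{Step 6: the standard error.}
We have
\[
\widehat\psi-\psi_J=(\widehat q-q_J)\widehat U+q_J(\widehat U-U_J)-\widehat m\,x_1'b+(x_2'b)(\widehat l\,'V)+m_J(\widehat l-l)'V .
\]
By \eqref{eq:norms}, \eqref{eq:Sl} and \eqref{eq:x12},
\[
\|\widehat q-q_J\|_\infty+\|x_1'b\|_\infty=O_P(K\zeta),\qquad\|\widehat h-h_J\|_\infty=O_P(J^{a+1}\varepsilon).
\]
The sample norms of $\widehat U$, $q_J$ and $\widehat m$ are $O_P(1)$, so the first three terms have sample norm $o_P(1)$. Since $|V|\le C(J^{a+1/2}+\sqrt K)$, the fourth has sample norm
\[
O_P\big(|x_2|(J^{a+1/2}+\sqrt K)\big)=O_P(K\zeta+J^{a+1}\varepsilon).
\]
By \eqref{eq:prod}, $\EP[m_J^2|V|^2]\le CJ^{2a+1}|\bar m|^2$. The fifth term therefore has sample norm $O_P(J^{a+1}\zeta|\bar m|)=o_P(1)$. Thus $\|\widehat\psi-\psi_J\|_N=o_P(1)$. Together with Step 5, \eqref{eq:oracle} and $\sigma_J\ge c$, this proves the theorem.
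\end{proof}

\subsection{Proof of Corollary~\ref{cor:conv}}

\begin{proof}
Let $\delta:=\min\{1,J^{-a}(J\zeta)^{-1/2}\}$, with $\zeta=J^a/\sqrt N$. Since $J\zeta\to0$, we have $\delta J^a\to\infty$ and $\delta J^{2a+1}=o(\sqrt N)$. Take $P_\tau$ from Appendix~\ref{app:lower}, with the one-term sequence $J_1=J$ and $\tau=(0,0)$. For large $N$ we have $K\ge2J$, so $\Pi_KT=T$ on $\cH_J$, $h_J=h_0=0$, and $\|m_J\|_P=\delta/2$.

By its definition, $v_J$ satisfies $\EP[(Tv_J)(Tg)]=\ell(g)$ for $g\in\cH_J$. Taking $g=d_1$ and using \eqref{eq:Ttau} gives $\kappa\lambda_J\langle v_J,e_J\rangle=\ell(d_1)$. By \eqref{eq:di}, $\|v_J\|\ge A_JJ^a/4$. Hence $\sigma_J/A_J\ge c\,\delta J^a\to\infty$ by \eqref{eq:sigma}. On the other hand, Step 6 of Appendix~\ref{app:clt} shows that $\|\widehat q\,\widehat U\|_N=O_P(A_J)$. Since $\sqrt N(\widehat\theta_J-\theta_0)/\sigma_J\dto\mathcal N(0,1)$, the coverage probability tends to zero along this sequence.
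\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
It is enough to argue along an arbitrary sequence $P=P_N\in\cP(1)$. Write $\delta_K=\|\Pi_Km_0\|_P\le\delta_P$.

Steps 1--4 of Appendix~\ref{app:clt} do not use \eqref{eq:side}, so they apply to the first half of the sample with $J=\lceil J_*\rceil$. They give $\|\widehat m\|_N=|\bar m+x_2|(1+o_P(1))$. For this $J$, both $\sqrt{K/N}$ and $J^{-s-a}$ are $o(\delta_*)$, and $\sqrt J\zeta\to0$. By \eqref{eq:mbar} and \eqref{eq:x12}, $\widehat\delta-\delta_K=o_P(\delta_K\vee\delta_*)$. Therefore, with probability tending to one,
\begin{equation}\label{eq:range}
J(\delta_K)/2\le\widehat J\le2J(\delta_K).
\end{equation}

Let $J$ be any nonrandom integer sequence in this range. Then $J\to\infty$ and $J\le2J_*$. By \eqref{eq:balance}, $\delta_KJ^{2a+1}/\sqrt N\le CJ^{1-s}\to0$, so Theorem~\ref{thm:clt} applies. Because it applies to every such sequence, its conclusions hold uniformly over the range. They therefore hold at $\widehat J$, which is independent of the second half of the sample. The bias bound and the normal limit give the coverage claim.

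For $J$ in the range \eqref{eq:range}, \eqref{eq:sigma} and \eqref{eq:balance} give $\sigma_J/\sqrt N\le CJ^{\omega-s-a}$. Also
\[
\sum_{j>J}\ell_j^2j^{-2s}\le\sum_{k\ge0}(2^kJ)^{-2s-2a}A_{2^{k+1}J}^2\le CJ^{2(\omega-s-a)},
\]
so $B_J\le CJ^{\omega-s-a}$. By Lemma~\ref{lem:rate}, $J^{\omega-s-a}\le C\rho_N(\delta_K)\le C\rho_N(\delta_P)$. The claims about the estimation error and the length of the interval follow.
\end{proof}

\section{Efficient weighting}\label{app:efficient}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
Theorem~\ref{thm:lower}(i) uses only a one-term sequence, for which $h_0=td_1$ under $P(\phi,t)$. We modify that family by changing the conditional variance of $Y$ given $(X,Z)$ from $1$ to
\[
\Sigma_{\phi,t}(Z):=1-\Var\big(td_1(X)\mid Z\big),
\]
where the variance on the right is computed from the density \eqref{eq:ftau} with angle $\phi$. By \eqref{eq:hsup}, $|td_1|\le1/2$. Hence $\Sigma_{\phi,t}\in[3/4,1]$, and the membership claims of Lemma~\ref{lem:family} still hold.

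As $Y$ and $X$ are independent given $Z$, every member of the modified family has $\Var(Y-h_0(X)\mid Z)=1$. Passing from $P$ to $P^g$ replaces $h_0$ by $h_0+g$ and leaves this residual unchanged. The weakened requirement is therefore enough for \eqref{eq:shift}.

It remains to bound the divergences in Lemma~\ref{lem:loop}. The function $\Sigma_{\phi,t}$ is even in $t$. So the two laws in the first pair have the same conditional variance, and their divergence is at most $8t^2/3$.

The laws in the second pair have the same conditional mean. Their conditional variances $\Sigma$ and $\Sigma'$ differ only through the densities $f$ and $f'$. Since $|td_1|\le1/2$,
\[
|\Sigma(z)-\Sigma'(z)|\le\int|f-f'|(x,z)\,d\mu(x).
\]
For normal laws with a common mean and variances in $[3/4,1]$, the divergence is
\[
\frac12\Big(\frac\Sigma{\Sigma'}-1-\log\frac\Sigma{\Sigma'}\Big)\le\frac{(\Sigma-\Sigma')^2}{2\Sigma\Sigma'}\le(\Sigma-\Sigma')^2 .
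\]
By the chain rule, the first inequality in \eqref{eq:KL} holds with $3$ in place of $2$. Both divergence bounds are thus at most doubled. Applying the construction of Lemma~\ref{lem:loop} with $\eta/2$ in place of $\eta$ completes the proof.
\end{proof}

\end{document}
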